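# Simultaneous Training in Relational ERM Overfits Noisy Labels: An Exact Error Law for Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational empirical risk minimization (ERM) can train vertex embeddings and a label classifier in one stage. We show that this procedure can be inconsistent where two-stage training is consistent, and we compute its limiting test error. The setting is a dense block model with $K$ communities, a positive definite matrix of log-odds, and noisy binary labels. We assume uniform induced-subgraph sampling, bounded embeddings of fixed dimension $d\ge K$, an unpenalized logistic classifier with intercept, and optimization to relative accuracy $o(1/n)$ on $n$ vertices. In a community with label frequency $\pi$, the fraction of test vertices predicted positive tends to $\Phi(e(\pi))$, where $e(\pi)$ is the standard normal $\pi$-expectile. The limit does not depend on the edge probabilities, the dimension, the labeled fraction, or the (fixed, positive) weight of the label loss. The same law holds without an intercept if $d\ge K+1$. With 10% label noise, the error is 25.6%, against 10% for two-stage training.

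## 1 Introduction

In node classification we observe a graph and the labels of some vertices, and must predict the other labels. The classical approach has two stages: learn an embedding of each vertex from the graph, then regress the labels on the embeddings. Alternatively, one can add the graph loss to the label loss and minimize over everything at once [2].

Veitch, Austern, Zhou, Blei and Orbanz [1] present this *simultaneous training* as a main application of relational ERM, and find that it performs better on two benchmarks. Their Theorem 5.1 shows that the minimal empirical risk converges. Their Theorem 5.2 asserts convergence of global parameters, such as the classifier, under compactness and strong convexity. Can such results be strengthened to a guarantee for the predictions of simultaneous training?

Subsequent theory does not answer this. Davison and Austern [3] and Davison [4] identify the limits of embeddings trained without labels. Zhang, Xu and Zhu [5] bound the estimation error of a joint latent space model with bounded parameters. We know of no earlier determination of the test error of simultaneous training.

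We show that the answer is no, even for a well-specified model. Under the assumptions of Section 2:

1. Simultaneous training fits the observed labels, noise included, and its test error tends to an explicit constant. This exceeds the Bayes error unless all labels are fair coin flips.
2. Two-stage training of the same model attains the Bayes error.

Section 2 defines the data and the model. Section 3 states and interprets the results. The proofs are in the appendix.

## 2 Simultaneous Training on Block Models

Write $\sigma(t)=1/(1+e^{-t})$ and $\ell(t)=-\log\sigma(t)$.

### Data

Each of $n$ vertices independently joins community $a\in\{1,\dots,K\}$ with probability $\nu_a>0$. Given the communities, the following are independent.

- Vertices in communities $a,b$ are adjacent ($A_{ij}=1$) with probability $\sigma(\Theta_{ab})$.
- A vertex in community $a$ has label $y_i=+1$ with probability $\pi_a\in(0,1)$, and $y_i=-1$ otherwise.
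- Each label is observed with probability $\alpha\in(0,1)$. The set of labeled vertices is $L$.

We assume $\Theta$ is positive definite. Thus $\Theta_{ab}=\langle\mu_a,\mu_b\rangle$ for a basis $\mu_1,\dots,\mu_K$ of $\mathbb R^K$. This is the data model of [1] with a step graphon, conditioned on the number of vertices.

### Model

Fix $d$ and $\rho>\max_a|\mu_a|$. Vertex $i$ has an embedding $\lambda_i\in\mathbb R^d$ with $|\lambda_i|\le\rho$, and a score $f_i=\langle\gamma,\lambda_i\rangle+\gamma_0$. We predict $+1$ when $f_i>0$. The classifier is unconstrained. We treat two cases:

- **(I)** $\gamma_0$ is free and $d\ge K$.
- **(II)** $\gamma_0=0$ and $d\ge K+1$.

As in [1, Eq. (4)], the loss on a subgraph is $q$ times the label cross-entropy plus $1-q$ times the cross-entropy of its edges and non-edges.

### Sampling

Let the sampler return the subgraph induced by $k$ uniform vertices, where $2\le k=o(n)$. The relational empirical risk is then proportional to

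$$J=\mathcal E(\lambda)+\beta_n\sum_{i\in L}\ell(y_if_i),\qquad \mathcal E(\lambda)=\sum_{i<j}\ell\big((2A_{ij}-1)\langle\lambda_i,\lambda_j\rangle\big),$$

with $\beta_n=\frac{q(n-1)}{(1-q)(k-1)}$. We assume only that $\beta_n\to\infty$, which holds for every fixed $q\in(0,1)$.

The results also cover $p$-sampling with induced non-edges, provided $p\to0$ and $np/\log n\to\infty$. With high probability all degrees are linear in $n$, so a selected vertex is deleted as isolated with probability $o(n^{-2})$. The risk is then proportional to $(1+o(n^{-2}))J$, with $\beta_n=q/((1-q)p)$.

The infimum of $J$ need not be attained. We call an estimator, computed from the observed data, **accurate** if

$$J\le(1+o_P(1/n))\inf J.$$

Since $\inf J$ has order $n^2$, this says $J\le\inf J+o_P(n)$.

## 3 Theory

Let $g$ be standard normal, with distribution function $\Phi$. Write $t_\pm=\max(\pm t,0)$, and define

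$$\Psi_\pi(b)=\pi\,\mathbb E(g+b)_-^2+(1-\pi)\,\mathbb E(g+b)_+^2 .$$

This function is strictly convex. Its minimizer $e(\pi)$ is the $\pi$-expectile of $g$ [6], and solves

$$\pi\,\mathbb E(g+e)_-=(1-\pi)\,\mathbb E(g+e)_+ . \tag{1}$$

Put $e_a=e(\pi_a)$. All limits below are in probability as $n\to\infty$.

**Theorem 3.1.** *Assume the setting of Section 2, in case (I) or (II). For every accurate estimator, the training error tends to $0$ and $|\hat\gamma|\to\infty$. The fraction of unlabeled vertices of community $a$ that are predicted positive tends to $\Phi(e_a)$. Hence the test error tends to*

$$\sum_a\nu_a\big[\pi_a\Phi(-e_a)+(1-\pi_a)\Phi(e_a)\big].$$

The proof occupies Appendices C–E. The next result shows that the model itself is not at fault.

**Theorem 3.2.** *In the same setting, compute embeddings from the graph alone with $\mathcal E\le\inf\mathcal E+o_P(n)$. Then minimize $\sum_{i\in L}\ell(y_if_i)$ over the classifier, to within $o_P(n)$. The test error tends to the Bayes error $\sum_a\nu_a\min(\pi_a,1-\pi_a)$.*

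The proof is in Appendix F. Finally, the accuracy required in Theorem 3.1 cannot be relaxed to $O(1/n)$.

**Proposition 3.3.** *In the same setting, there is a constant $C$ such that, with probability tending to one, every assignment of signs to the unlabeled vertices is predicted by some parameter with $J\le(1+C/n)\inf J$.*

### Interpretation and Significance

Suppose each label is a function of the community, flipped with probability $\eta$. The limiting errors are:

| Label noise $\eta$ | 1% | 5% | 10% | 20% |
|---|---|---|---|---|
| Two-stage | 1% | 5% | 10% | 20% |
| Simultaneous | 5.2% | 16.4% | 25.6% | 37.5% |

As $\eta\to0$, equation (1) gives $\Phi(-e)\sim\eta e^2$ for $e=e(1-\eta)$. The error is therefore $(2+o(1))\,\eta\log(1/\eta)$, and no constant multiple of the Bayes error bounds it.

The mechanism is that the graph locates each embedding only up to a small random error. Moving a labeled vertex within that error costs $O(1)$, and a steep classifier can read the label from the displacement. On an unlabeled vertex, the same classifier reads noise. In case (I) the labels are stored at scale $n^{-1/2}$, normal to the hyperplane through the $\mu_a$. In case (II) they are stored at scale $n^{-1/4}$ in a spare coordinate.

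This is an incidental-parameter effect in the tradition of Neyman and Scott [7], and an example of tempered overfitting [8] in fixed dimension. A variational problem like $\min\Psi_\pi$ also governs separability in high-dimensional logistic regression [9].

## 4 Conclusion

Convergence of the relational empirical risk cannot be upgraded to consistency of simultaneous training, and a small fixed $q$ does not help. The result concerns accurate minimizers with an unpenalized classifier, so it does not contradict the experiments of [1]. We have not analyzed early stopping, weight decay, sparse graphs, random-walk samplers or unigram negative sampling.

## A Overview of Proofs

The *gain* of an embedding is the amount by which it lowers $\mathcal E$ relative to the true positions. Put $s=d-K$ and $\kappa_a=\min\Psi_{\pi_a}$. Let $\chi=1/2$ in case (I) and $\chi=1$ in case (II). We show that the best gain compatible with fitting the labels is $nG+o(n)$, where

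$$G=\frac K2+s-\chi\,\alpha\sum_a\nu_a\kappa_a .$$

Appendix B collects tools, and Appendix C reduces the gain to a quadratic functional. Appendix D constructs a solution with gain $nG-o(n)$. Appendix E shows that solutions with other prediction frequencies fall short by order $n$.

Pairing a Gaussian comparison with a message-passing construction follows Montanari and Richard [10].

## B Preliminaries

### B.1 Notation

Except in Appendix F, we condition on the communities, on $L$, and on the observed labels. We may assume that their frequencies converge to their expectations. "Whp" means with probability tending to one. Constants depend only on the fixed model parameters.

- $V_a$ is community $a$. A community parameter indexed by a vertex, such as $\mu_i$, refers to that vertex's community.
- $P$ is the $n\times K$ matrix with rows $\mu_i$, and $\mathcal E(P)$ is the edge loss of the embeddings $(\mu_i,0)$.
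- $N_{ij}=A_{ij}-\sigma(\Theta_{ij})$ for $i\ne j$, and $N_{ii}=0$. The variance of $N_{ij}$ is $v_{ij}=\sigma'(\Theta_{ij})$.
- $F_a=\sum_b\nu_bv_{ab}\mu_b\mu_b^\top$. This matrix is positive definite.
- For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

Fix any $\delta_n\to0$. Hoeffding's inequality, with nets and union bounds, gives the following whp:

$$\|N\|_{\rm op}=O(\sqrt n),\qquad \max_{|S|\le\delta_nn}\|N_{S\times S}\|_{\rm op}=o(\sqrt n),\qquad \max_i|(NP)_i|=O(\sqrt{n\log n}). \tag{2}$$

The first bound also holds in expectation. Whp the sum of $N$ over each block $V_a\times V_b$ is $O(n\log n)$.

### B.2 Technical Background

We use three published results.

**Convex concentration** (Talagrand; see [17]). A convex $M$-Lipschitz function of independent variables in $[-1,1]$ deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/M^2}$.

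**Positivity principle** (Talagrand, in the form of [11]). For each $\epsilon>0$ there is $V<\infty$ with the following property. On the unit sphere of any Euclidean space there is a random function $R$, a mixture of centered Gaussian processes of variance at most $V$, such that for every probability measure $m$ on the sphere, two independent samples from the measure proportional to $e^Rm$ have inner product at most $-\epsilon$ with probability at most $\epsilon$. The probability is averaged over $R$.

**State evolution** [15, 16]. Let $Z$ be symmetric with independent centered Gaussian entries, of variance $s_{ab}/n$ on $V_a\times V_b$. Let $\phi_i$ be Lipschitz functions depending on $i$ only through its community and observed label status. Start from an independent standard normal vector $r^0$, and iterate

$$r_i^{t+1}=\sum_jZ_{ij}\phi_j(r_j^t)-b_i^t\,\phi_i(r_i^{t-1}),\qquad b_a^t=\sum_bs_{ab}\nu_b\,\mathbb E_b\phi'(r^t),$$

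omitting the last term at $t=0$. Within community $a$, the empirical law of $(r^0,\dots,r^t)$ converges, with second moments, to a centered Gaussian law independent of label status. In the limit $r^0$ is independent of the other iterates, and

$$\mathbb E_a\,r^{t+1}r^{u+1}=\sum_bs_{ab}\nu_b\,\mathbb E_b\,\phi(r^t)\phi(r^u).$$

Here $\mathbb E_b$ refers to the limit law in community $b$, including label status. (Block variances reduce to the matrix-valued iteration of [15, 16] by keeping one column per community.)

### B.3 A comparison lemma

With unequal edge variances and several spare coordinates, the hypothesis of the Sudakov–Fernique inequality can fail. The obstruction is the antisymmetric part of an overlap matrix, and part (b) below removes it. That small perturbations make overlaps symmetric is known in spin glass theory [12]; we derive what we need from positivity. The interpolations follow [13, 14].

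**Lemma B.1.** *Let $t$ range over a set of size $e^{O(n)}$, and let $c_t$ be constants. Let $X_t=\sum_{i<j}N_{ij}\Delta_{ij}(t)$, where uniformly $\max_{ij}|\Delta_{ij}(t)|=o(1)$ and $\|\Delta(t)\|^2=O(n)$.*

*(a) Replacing the $N_{ij}$ by centered Gaussians of the same variances changes $\mathbb E\max_t(X_t+c_t)$ by $o(n)$.*

*(b) Let $Y_t$ be a centered Gaussian process. Let $\zeta_1(t),\dots,\zeta_m(t)$ be complex vectors of bounded norm, with $m$ fixed. Suppose that, uniformly in $t,t'$,*

$$\mathbb E(X_t-X_{t'})^2\le\mathbb E(Y_t-Y_{t'})^2+Cn\sum_l\big(\operatorname{Im}\langle\zeta_l(t),\zeta_l(t')\rangle\big)^2+o(n).$$

*Then $\mathbb E\max_t(X_t+c_t)\le\mathbb E\max_t(Y_t+c_t)+o(n)$.*

*Proof.* (a) The function $\mathcal F=\tau^{-1}\log\sum_te^{\tau(X_t+c_t)}$ is within $O(n/\tau)$ of the maximum. Its third derivative in $N_{ij}$ is at most $C\tau^2$ times the Gibbs average of $|\Delta_{ij}|^3$. Changing one entry by $x$ multiplies the Gibbs weights by at most $e^{2\tau|x|\max|\Delta|}$.

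Make each entry Gaussian with probability $r$, independently. The derivative of $\mathbb E\mathcal F$ in $r$ is the sum, over entries, of the effect of switching that entry. Expand each such term about $0$. The first two moments cancel, so the derivative is at most $C\tau^2\max_t\sum|\Delta_{ij}(t)|^3=o(n)$ in absolute value. Let $n\to\infty$ and then $\tau\to\infty$.

(b) By (a), take $X$ Gaussian and independent of $Y$. Normalize each $\zeta_l(t)$ to unit length, choosing arbitrarily if it is zero. This changes only $C$.

Fix $\delta\in(0,1)$. If $|\omega|\le1$ and $|\operatorname{Im}\omega|\ge\delta$, then for some $k\le4/\delta$ the argument of $\omega^k$ lies in $[2\pi/3,4\pi/3]$. For this $k$, $\operatorname{Re}\omega^k\le-\delta^k/2$. When $\omega=\langle\zeta,\zeta'\rangle$, the number $\operatorname{Re}\omega^k$ is the real inner product of the unit vectors $\zeta^{\otimes k}$ and $\zeta'^{\otimes k}$.

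For each $l$ and each $k\le4/\delta$, evaluate an independent perturbation from the positivity principle at $\zeta_l(t)^{\otimes k}$. Let $R_t$ be their sum. The principle applies to each perturbation conditionally on the others. So, with $\epsilon$ small enough in terms of $\delta$, two samples from any fixed measure tilted by $e^{R}$ satisfy

$$\mathbb E\sum_l\big(\operatorname{Im}\langle\zeta_l(t),\zeta_l(t')\rangle\big)^2\le C\delta.$$

Now put

$$\mathcal F(r)=\tau^{-1}\,\mathbb E\log\sum_t\exp\big\{\tau(\sqrt{1-r}\,X_t+\sqrt r\,Y_t+c_t)+R_t\big\}.$$

By Gaussian integration by parts, $\mathcal F'(r)$ is $\tau/4$ times the expected Gibbs average of $\mathbb E(Y_t-Y_{t'})^2-\mathbb E(X_t-X_{t'})^2$. Hence $\mathcal F'(r)\ge-C\tau\delta n-o(n)$.

The variance of $R_t$ is bounded in terms of $\delta$. So $\mathcal F(0)$ and $\mathcal F(1)$ are within $O(n/\tau)+O_\delta(1)$ of the two expected maxima. Take $\tau=\delta^{-1/2}$, and let $n\to\infty$ and then $\delta\to0$. ∎

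## C Quadratic approximation of the gain

Let $\Lambda$ have rows $\lambda_i$, and put $\Delta=\Lambda\Lambda^\top-PP^\top$. Since the embeddings are bounded, Taylor's theorem gives

$$\mathcal E(P)-\mathcal E(\Lambda)=\sum_{i<j}\big(N_{ij}\Delta_{ij}-Q_{ij}\big),\qquad Q_{ij}\ge c\Delta_{ij}^2,\qquad Q_{ij}=\tfrac12v_{ij}\Delta_{ij}^2\big(1+O(|\Delta_{ij}|)\big). \tag{3}$$

Define

$$\Gamma(\Delta)=\sum_{i<j}\big(N_{ij}\Delta_{ij}-\tfrac12v_{ij}\Delta_{ij}^2\big).$$

By (2), $\Gamma$ has the following **continuity property**. If $\|\Delta\|=O(\sqrt n)$, then adding a matrix of bounded rank and norm $\delta\sqrt n$, with $\delta\le1$, changes $\Gamma$ by $O(\delta n)$.

**Lemma C.1.** *Whp $\inf\mathcal E\ge\mathcal E(P)-O(n)$. Moreover, every $\Lambda$ with $\mathcal E(\Lambda)\le\mathcal E(P)+O(n)$ can be rotated into the form $(P+U,H)$, where $\|U\|=O(1)$, $\|H\|^2=O(\sqrt n)$, and the rows of $H$ sum to zero in each community.*

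*Proof.* The matrix $\Delta$ has rank at most $2d$ and bounded diagonal. So the gain is at most $C\sqrt n\|\Delta\|-c\|\Delta\|^2+O(n)$. This proves the first claim, and gives $\|\Delta\|=O(\sqrt n)$ in the second.

Rotate so that $P^\top\Lambda=(W,0)$ with $W$ positive semidefinite. Then $P^\top H=0$, and the columns of $P$ span the community indicators.

Next, $W^2-(P^\top P)^2=P^\top\Delta P=O(n^{3/2})$. Since $P^\top P/n$ has a positive definite limit, $W=P^\top P+O(\sqrt n)$. Hence $UW=\Delta P-P(W-P^\top P)=O(n)$, so $\|U\|=O(1)$. It follows that $\|HH^\top\|=O(\sqrt n)$. ∎

**Proof of Proposition 3.3.** Let the signs $\epsilon_i$ extend the observed labels. Let $\gamma^\circ\in\mathbb R^K$ satisfy $\langle\gamma^\circ,\mu_a\rangle=1$ for all $a$.

In case (I), take $\lambda_i=(\mu_i+n^{-1/2}\epsilon_i\gamma^\circ,0)$ and the score $\langle(\gamma^\circ,0),\lambda_i\rangle-1$. In case (II), take $\lambda_i=(\mu_i,n^{-1/4}\epsilon_i,0)$ and use coordinate $K+1$ as the score.

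In both cases the score has sign $\epsilon_i$ and $\|\Delta\|^2=O(n)$, so $\mathcal E\le\mathcal E(P)+O(n)$. Scale up the classifier until the label term of $J$ is at most $1$, and apply Lemma C.1. ∎

Write $u_i,h_i$ for the rows of $U,H$. Call $(S,U,H)$ **admissible** if:

- $|S|=o(n)$, $\|U\|=O(1)$ and $\|H\|^2=O(\sqrt n)$;
- $\max_i|u_i|=o(1)$, $\max_i|h_i|\le\rho$ and $\max_{i\notin S}|h_i|=o(1)$;
- $\sum_{V_a}u_i=o(\sqrt n)$ and $\sum_{V_a}h_i=o(n^{3/4})$ for all $a$.

In each use, the constants and rates are deterministic and fixed in advance.

Put $\Delta_1(U)=PU^\top+UP^\top$. Let $\Delta_2(H)$ be $HH^\top$ with its $S\times S$ block set to zero. Both matrices have entries $o(1)$. Rescale the rows as

$$w_i=\sqrt n\,F_i^{1/2}u_i,\qquad x_i=n^{1/4}h_i .$$

For two triples with the same $S$, define the overlaps

$$D_a=\frac1n\sum_{i\in V_a\setminus S}x_ix_i'^\top,\qquad D_a^\circ=\frac1n\sum_{i\in V_a\cap S}x_ix_i'^\top .$$

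When the triples coincide, write $B_a,B_a^\circ$ instead. Let $\langle\Delta,\Delta'\rangle_v=\sum_{i<j}v_{ij}\Delta_{ij}\Delta'_{ij}$.

**Lemma C.2.** *For admissible triples with the same $S$, up to errors $o(n)$,*

$$\langle\Delta_1(U),\Delta_2(H')\rangle_v=0,\qquad \langle\Delta_1(U),\Delta_1(U')\rangle_v=\sum_i\langle w_i,w_i'\rangle,$$

$$\langle\Delta_2(H),\Delta_2(H')\rangle_v=\frac n2\sum_{a,b}v_{ab}\langle D_a,D_b+2D_b^\circ\rangle.$$

*The first identity does not need the condition on the community sums of $U$.*

*Proof.* Diagonal terms contribute $o(n)$, so we may sum over all $i,j$ and halve.

For the first identity, sum $v_{ij}\langle\mu_i,u_j\rangle\langle h_i',h_j'\rangle$ over $i$ first. The sums of $h_i'$ over $V_a$ and over $V_a\cap S$ are $o(n^{3/4})$. Also $\sum_j|u_j||h_j'|=O(n^{1/4})$.

For the second, the terms $\langle\mu_j,u_i\rangle\langle\mu_j,u_i'\rangle$ give the stated sum. The remaining terms are products of community sums of $U$ and $U'$.

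The third follows by expanding $\langle x_i,x_j\rangle\langle x_i',x_j'\rangle$. ∎

**Lemma C.3.** *Let $\Lambda=(P+U,H)$ be as in Lemma C.1. Let $|S|\le\delta_nn$, and suppose $S$ contains the $O(n^{3/4})$ vertices with $\max(|u_i|,|h_i|)>n^{-1/8}$. Whp, uniformly in these choices, there is an admissible $(S,U',H')$ with*

$$\mathcal E(P)-\mathcal E(\Lambda)\le\Gamma\big(\Delta_1(U')+\Delta_2(H')\big)+o(n).$$

*Off $S$, we have $h_i'=h_i$, and $u_i'-u_i$ depends only on the community.*

*Proof.* Let $S_0=\{i:|u_i|>n^{-1/8}\}$, so that $|S_0|=O(n^{1/4})$. In (3), discard all pairs inside $S$ and all pairs in $S_0\times S^c$. Their terms $Q_{ij}$ are nonnegative. Their linear terms total $o(n)$, for the following reasons.

- Inside $S$, use the second bound in (2).
- On $S_0\times S^c$, write $\Delta_{ij}=\langle u_i,\mu_j\rangle+\langle\mu_i+u_i,u_j\rangle+\langle h_i,h_j\rangle$. The last two terms form a matrix of bounded rank and norm $O(n^{3/8})$.
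- The first term contributes $\sum_{i\in S_0}\langle u_i,(NP)_i\rangle+o(n)$, which is $o(n)$ by (2).

On the remaining pairs $|\Delta_{ij}|=O(n^{-1/8})$. So we may replace $Q_{ij}$ by $\frac12v_{ij}\Delta_{ij}^2$ at cost $o(n)$.

Set the rows of $U$ and $H$ in $S_0$ to zero. The retained part of $\Delta$ differs from $\Delta_1(U)+\Delta_2(H)$ by a matrix of bounded rank and norm $o(\sqrt n)$. The continuity property therefore applies.

Finally, center $U$ in each community. This removes a block-constant matrix with entries $O(n^{-1/2})$, whose linear term is $o(n)$. Up to $o(n)$, that matrix is $v$-orthogonal to the centered $\Delta_1$ and to $\Delta_2$. So centering lowers $\Gamma$ by at most $o(n)$. ∎

## D A solution that fits the labels

**Lemma D.1.** *We have $\inf J\le\mathcal E(P)-nG+o_P(n)$.*

*Proof.* We construct an admissible $(\emptyset,U,H)$ for which some classifier strictly separates the observed labels. Scaling up the classifier then makes the label term at most $1$. The bound $|\lambda_i|\le\rho$ holds for large $n$.

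Put $\xi_i=F_i^{-1/2}(NP)_i/\sqrt n$. By (3) and Lemma C.2, the gain is, up to $o(n)$,

$$\underbrace{\tfrac12\sum_i\big(|\xi_i|^2-|w_i-\xi_i|^2\big)}_{\text{signal part}}\;+\;\underbrace{\frac1{2\sqrt n}\sum_{i,j}N_{ij}\langle x_i,x_j\rangle-\frac n4\sum_{a,b}v_{ab}\langle B_a,B_b\rangle}_{\text{spare part}}. \tag{4}$$

Each $\xi_i$ is asymptotically standard normal with bounded moments, and any two share only one entry of $N$. Thus their empirical law converges to $N(0,I_K)$, with second moments, within each community and label status. In particular $\sum|\xi_i|^2=nK+o_P(n)$.

We also use a scaling fact. For positive weights $p_a$, there are $m_a>0$ with

$$m_a\sum_bv_{ab}p_bm_b=1\quad\text{for all }a. \tag{5}$$

To obtain them, minimize $\frac12\sum v_{ab}p_ap_bm_am_b-\sum p_a\log m_a$.

**Unconstrained spare coordinates.** Take $p=\nu$ in (5), and put $Z_{ij}=\sqrt{m_im_j/n}\,N_{ij}$. The variances in every row of $Z$ sum to $1+o(1)$. By Wigner's moment count, the average of $(Z^k)_{ii}$ over each community tends to the $k$th moment of the semicircle law on $[-2,2]$.

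Let $\Pi$ be the spectral projection of $Z$ onto $[2-\delta,\infty)$. Then $n^{-1}\sum_{V_a}\Pi_{ii}\to\nu_ac_\delta$ for some $c_\delta>0$. Fill a spare column with the entries $\sqrt{2m_i/c_\delta}\,(\Pi g)_i$, where $g$ is a fresh standard normal vector.

Whp its entries are $O_\delta(\sqrt{\log n})$ and its community sums are $o(n)$. Its diagonal entry in $B_a$ tends to $2m_a\nu_a$, and its cross entries with previously chosen columns tend to zero. It therefore adds at least $(2-\delta)n-n-o(n)$ to (4). Letting $\delta\to0$ slowly, each such column gains $n-o(n)$.

**Case (I).** Fill all $s$ spare columns in this way. Write $F_a^{-1/2}\gamma^\circ=t_a\theta_a$, with $t_a>0$ and $|\theta_a|=1$.

For unlabeled $i$, take $w_i=\xi_i$. For labeled $i$, let $w_i$ be the nearest point to $\xi_i$ satisfying

$$y_i\big(\langle\theta_i,w_i\rangle+e_i\big)\ge n^{-1/4}.$$

Then $\sum|w_i-\xi_i|^2=n\alpha\sum\nu_a\kappa_a+o_P(n)$. By (1), the mean displacement in each community tends to zero. So the triple is admissible, and its gain is at least $nG-o_P(n)$.

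Choose $\gamma^1$ with $\langle\gamma^1,\mu_a\rangle=t_ae_a$ for all $a$. The score

$$\langle\sqrt n\,\gamma^\circ+\gamma^1,\mu_i+u_i\rangle-\sqrt n=t_i\big(\langle\theta_i,w_i\rangle+e_i\big)+O\big(\sqrt{\log n/n}\big)$$

strictly separates the labels.

**Case (II).** Take $w=\xi$. We store the labels in the first spare column, and then fill the other $s-1$ columns as above.

Let $\phi_i(r)=r$ for unlabeled $i$, and $\phi_i(r)=r+y_i\big(y_i(r+e_i)\big)_-$ for labeled $i$. Then $y_i(\phi_i+e_i)\ge0$ on $L$. Equation (1) and Gaussian integration by parts give

$$\mathbb E_a\phi(g)=0,\qquad \mathbb E_a\phi(g)^2=\mathbb E_a\,g\phi(g)=\mathbb E_a\phi'(g)=\mathbb E_a\phi'(g)^2=\omega_a:=1-\alpha\kappa_a>0 .$$

Take $p_a=\nu_a\omega_a$ in (5), and define $Z$ with these $m_a$. Suppose first that $N$ is Gaussian. In state evolution, all limiting variances and all coefficients $b_a^t$ then equal $1$. The correlations $c_a^t$ of successive iterates start at $0$ and obey

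$$c_a^{t+1}=\sum_bm_av_{ab}p_bm_b\,\psi_b(c_b^t),\qquad \psi_b(c)=\mathbb E_b\,\phi(g)\phi(g')/\omega_b,$$

where $g,g'$ are standard normal with correlation $c$.

By Hermite expansion, $\psi_b$ is increasing and strictly convex on $[0,1]$, with $\psi_b(1)=\psi_b'(1)=1$. Hence $\psi_b(c)>c$ for $c<1$. The weights in the recursion sum to one, so $\min_ac_a^t\to1$.

Since $Z\phi(r^t)=r^{t+1}+\phi(r^{t-1})$, letting $n\to\infty$ and then $t\to\infty$ gives

$$n^{-1}\langle\phi(r^t),Z\phi(r^t)\rangle\to2\sum_ap_a .$$

The column $x_i=\sqrt{2m_i}\,\phi_i(r_i^t)$ therefore contributes $2\sum p_a-\sum p_a=1-\alpha\sum\nu_a\kappa_a$ per vertex to (4). Truncating it at $\pm\log n$ changes it by $o(\sqrt n)$ in norm. The truncated column lies in the deterministic set

$$|x|^2\le Cn,\qquad \max_i|x_i|\le\log n,\qquad \sum_{V_a}x_i=o(n),\qquad y_i\big(x_i+\sqrt{2m_i}\,e_i\big)\ge0\ \text{ on }L.$$

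Apply Lemma B.1(a) to $\delta\sqrt n$-nets of this set, then use the continuity property and convex concentration. This shows that, whp, the set contains a column with the same contribution, up to $o(n)$, for the actual $N$.

Add $n^{-1/4}y_i$ to its labeled entries. Choose $\gamma^1$ with $\langle\gamma^1,\mu_a\rangle=\sqrt{2m_a}\,e_a$ for all $a$. The score $x_i+\langle\gamma^1,\mu_i+u_i\rangle$ is linear in $\lambda_i$ and strictly separates the labels. The total gain is at least $nG-o_P(n)$. ∎

## E Predictions of accurate solutions

We first compute the cost of making Gaussian scores agree with the labels.

**Lemma E.1.** *Let $g_i$ be independent $N(0,I_d)$ vectors. Whp the following holds uniformly over $a$, sets $S$ with $|S|\le\delta_nn$, unit vectors $\theta$, and $b\in\mathbb R$. If $y_if_i\ge0$ on $L\cap V_a\setminus S$, then*

$$\sum_{i\in V_a\setminus S}\big(f_i-b-\langle\theta,g_i\rangle\big)^2\ge n\alpha\nu_a\kappa_a-o(n).$$

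*Suppose also that the fraction of unlabeled $i\in V_a\setminus S$ with $f_i>0$ differs from $\Phi(e_a)$ by more than a fixed $\epsilon$. Then the bound improves by $c(\epsilon)n$, where $c(\epsilon)>0$.*

*Proof.* A labeled vertex contributes at least $\big(y_i(b+\langle\theta,g_i\rangle)\big)_-^2$. By the uniform law of large numbers, these terms sum to $n\alpha\nu_a\Psi_{\pi_a}(b)+o(n)$, uniformly in $\theta$ and in bounded $b$. Deleting $S$ changes this by $o(n)$, by uniform integrability.

The sum is convex in $b$, so the lower bound extends to all $b$. By strict convexity of $\Psi_{\pi_a}$, it improves by $c(\epsilon)n$ unless $|b-e_a|\le\epsilon/4$.

In the remaining case, apply the Glivenko–Cantelli theorem for half-spaces. For at least an $\epsilon/2$ fraction of the unlabeled vertices, $f_i$ and $b+\langle\theta,g_i\rangle$ give different predictions. At most an $\epsilon/4$ fraction have $|b+\langle\theta,g_i\rangle|\le\epsilon/4$. So the unlabeled vertices contribute at least $c\epsilon^3n$. ∎

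**Proof of Theorem 3.1.**

*Step 1: reduction to admissible triples.* Consider an accurate estimator. By Lemmas C.1 and D.1, whp its gain is at least $nG-o(n)$, and

$$\sum_{i\in L}\ell(y_if_i)=O(n/\beta_n)=o(n).$$

So the training error vanishes. Lemma C.1 shows that the embeddings concentrate at one point per community. A bounded $\hat\gamma$ would make the scores nearly constant in each community, which forces a label loss of order $n$. Hence $|\hat\gamma|\to\infty$.

Let $S$ consist of the exceptional vertices of Lemma C.3 and the labeled vertices with $y_if_i\le0$. That lemma gives an admissible triple with $\Gamma(\Delta_1+\Delta_2)\ge nG-o(n)$. On each $V_a\setminus S$, the scores have the form

$$f_i=\text{const}_a+\langle\gamma',u_i\rangle+\langle\gamma'',h_i\rangle,\qquad\text{with } y_if_i>0\text{ for }i\in L. \tag{6}$$

In case (II) we know more. Before $U$ is centered, the constant in (6) is $\langle\gamma',\mu_a\rangle$. Each label occurs at least $cn$ times in $L\cap V_a\setminus S$, so

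$$c\sqrt n\,|\langle\gamma',\mu_a\rangle|\le|U\gamma'|+|H\gamma''|\le C|\gamma'|+Cn^{1/4}|\gamma''|.$$

Since the $\mu_a$ form a basis,

$$|\gamma'|\le Cn^{-1/4}|\gamma''|. \tag{7}$$

Fix $\epsilon>0$. Call an admissible triple **bad** if it admits scores satisfying (6), and (7) in case (II), whose positive fraction on the unlabeled part of some $V_a\setminus S$ differs from $\Phi(e_a)$ by more than $\epsilon$. The set of bad triples does not depend on $N$. It suffices to show that, for some $c>0$, whp every bad triple has $\Gamma\le n(G-c)$.

*Step 2: Gaussian comparison.* Partition the bad triples into $e^{o(n)}$ classes. Within a class, $S$ is fixed, $(x_i)_{i\in S}$ is fixed up to $o(\sqrt n)$ in norm, and each $B_a$ is fixed up to $o(1)$. This is possible because $|S|=o(n)$.

For each class, fix positive definite matrices

$$\Sigma_a=\sum_bv_{ab}(B_b+B_b^\circ)+o(1),$$

and put $z_i=\frac12\Sigma_i^{1/2}x_i$ for $i\notin S$. Let $g_i=(g_i',g_i'')\in\mathbb R^K\times\mathbb R^s$ be independent standard normal vectors. For a triple $t$ in the class, define

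$$X_t=\sum_{i<j}N_{ij}(\Delta_1+\Delta_2)_{ij},\qquad Y_t=\sum_i\langle g_i',w_i\rangle+2\sum_{i\notin S}\langle g_i'',z_i\rangle,$$

$$c_t=-\tfrac12\sum_i|w_i|^2-\sum_{i\notin S}|z_i|^2 .$$

Since $\langle B_a,B_b^\circ\rangle\ge0$, Lemma C.2 gives $\Gamma\le X_t+c_t+o(n)$.

Now compare the increments between two triples of the class. The signal parts agree up to $o(n)$. By Lemma C.2, the spare parts are, up to $o(n)$,

$$\text{for }X:\quad n\sum_{a,b}v_{ab}\big[\langle B_a,B_b\rangle-\langle D_a,D_b\rangle+2\langle B_a-D_a,B_b^\circ\rangle\big],$$

$$\text{for }Y:\quad 2n\sum_{a,b}v_{ab}\langle B_a-D_a,B_b+B_b^\circ\rangle .$$

Subtracting,

$$\mathbb E(Y_t-Y_{t'})^2-\mathbb E(X_t-X_{t'})^2=n\sum_{a,b}v_{ab}\langle B_a-D_a,B_b-D_b\rangle+o(n). \tag{8}$$

Up to $o(1)$, the symmetric part of $B_a-D_a$ is $\frac1{2n}\sum_{V_a\setminus S}(x_i-x_i')(x_i-x_i')^\top$. This is positive semidefinite, and two such matrices have nonnegative inner product. So (8) is at least $-Cn\sum_a\|D_a-D_a^\top\|^2-o(n)$.

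Up to sign, the $(l,l')$ entry of $D_a-D_a^\top$ is $\operatorname{Im}\langle\zeta(t),\zeta(t')\rangle$, where

$$\zeta(t)=n^{-1/2}\big(x_{il}+\sqrt{-1}\,x_{il'}\big)_{i\in V_a\setminus S}.$$

Lemma B.1(b) therefore applies to a $\delta\sqrt n$-net of the class in the variables $(w,x)$. Such a net has size $e^{O_\delta(n)}$. Using the continuity property and letting $\delta\to0$, we obtain, uniformly over classes,

$$\mathbb E\sup_t\Gamma\le\mathbb E\sup_t(Y_t+c_t)+o(n). \tag{9}$$

*Step 3: the Gaussian problem.* Completing squares,

$$Y_t+c_t\le\sum_i\big(\tfrac12|g_i'|^2+|g_i''|^2\big)-\sum_{i\notin S}\big(\tfrac12|w_i-g_i'|^2+|z_i-g_i''|^2\big). \tag{10}$$

The first sum has mean $n(K/2+s)$ and variance $O(n)$.

On $V_a\setminus S$, the score is a nonconstant affine function of $(w_i,z_i)$. Rescale it, separately in each community, to

$$f_i=b+\langle\theta',w_i\rangle+\langle\theta'',z_i\rangle,$$

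where $\theta=(\theta',\theta'')$ is a unit vector. In case (II), inequality (7) and the boundedness of $\Sigma_a$ give $|\theta'|=O(n^{-1/2})$. In both cases, Cauchy–Schwarz yields

$$\tfrac12|w_i-g_i'|^2+|z_i-g_i''|^2\ge\frac{(f_i-b-\langle\theta,g_i\rangle)^2}{1+|\theta'|^2}\ge(\chi-o(1))\big(f_i-b-\langle\theta,g_i\rangle\big)^2 .$$

Insert this in (10) and apply Lemma E.1. On the exceptional event of that lemma, bound (10) by its first sum. Together with (9), this gives

$$\mathbb E\sup_t\Gamma\le n\big(G-\chi c(\epsilon)\big)+o(n)$$

for every class.

The supremum is a convex, $O(\sqrt n)$-Lipschitz function of $N$. It exceeds its mean by $\chi c(\epsilon)n/2$ with probability $e^{-\Omega(n)}$. A union bound over the $e^{o(n)}$ classes gives the bound required in Step 1.

So the positive fractions converge to $\Phi(e_a)$. Given the communities, the hidden labels are independent of the estimator. The law of large numbers now gives the test error. ∎

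## F Consistency of two-stage training

**Proof of Theorem 3.2.** Condition on the graph and the communities, leaving $L$ and the labels random. Let $\mathsf H$ denote binary entropy.

By Lemma C.1, after a rotation $n^{-1}\sum|\lambda_i-(\mu_i,0)|^2\to0$. Since the $\mu_a$ form a basis, some $\gamma$ has $\sigma(\langle\gamma,(\mu_a,0)\rangle)=\pi_a$ for all $a$. The fitted classifier therefore has label loss at most $n\alpha\sum\nu_a\mathsf H(\pi_a)+o_P(n)$.

Let $\ell_M=\min(\ell,M)$. Affine scores of the fixed embeddings form a vector space of dimension at most $d+1$, and $\ell_M$ is bounded and monotone. The Vapnik–Chervonenkis uniform law of large numbers gives, uniformly over classifiers,

$$\sum_{i\in L}\ell_M(y_if_i)=\alpha\sum_{i=1}^n\big[\pi_i\ell_M(f_i)+(1-\pi_i)\ell_M(-f_i)\big]+o_P(n).$$

Fix $M$ with $M\min(\pi_a,1-\pi_a)>1$ for all $a$. Each bracket is then at least $\mathsf H(\pi_i)$. It exceeds $\mathsf H(\pi_i)$ by a positive constant whenever $|\sigma(f_i)-\pi_i|\ge\epsilon$.

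Hence $n^{-1}\sum_i|\sigma(f_i)-\pi_i|\to0$, where the sum includes the unlabeled vertices. The test error therefore tends to the Bayes error. ∎
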